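# Polylogarithmic Competitive Replica Migration under Relaxed Latency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—A storage application keeps $r$ replicas of an object and must have one close to every request. We study the migration cost that this requirement forces when latency is a metric and migration is priced in proportion to it. An online algorithm has *slack* $c$ if it always meets $c$ times the latency bound imposed on the offline optimum. We give a deterministic reduction of this problem to the classical $r$-server problem in every metric. Combined with the recently announced $O(\log^2 r)$-competitive server algorithm, it gives competitive ratio $\log^{O(1)} r$ against oblivious adversaries, and $r\log^{O(1)} r$ deterministically. The slack is an absolute constant when all requests share one bound, and $\log^{O(1)} r$ when each has its own. With slack below 2, no ratio depending only on $r$ exists. As a consequence, online $k$-means with movement costs has a polylogarithmic competitive ratio against oblivious adversaries, with no slack and no extra centers. This answers a question of Bubeck, Rabani and Sellke. We make no claim about running time.

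**Index Terms**—Cloud Storage, Replica Migration, Latency Constraint, $k$-Server Problem, $k$-Means, Online Algorithm

## 1 Introduction

An application that stores an object in several data centers (DCs) usually promises its users a latency bound, called a Service Level Objective (SLO). Mansouri, Toosi and Buyya [1] ask how to place and migrate $r$ replicas at minimum cost under such a promise. Their guarantees are expressed through the price ratio $\gamma$ between DCs. Yet the SLO forces migrations even when all DCs charge the same, and their analysis does not isolate this cost.

If the latency bound is zero, a replica must visit every request. This is the classical server problem [2]. If the bound is positive, a request names a ball, and the online algorithm does not learn which point of the ball the optimum occupies. Two questions follow: (i) how much must the SLO be relaxed to make the problem tractable online, and (ii) can the cost then approach that of the server problem while the relaxed SLO holds in *every* run?

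We make the following **contributions**:

- First, we turn each latency request online into a request for one nearby DC, with a controlled increase in the optimal cost (Theorem 1). This gives algorithms with exactly $r$ replicas (Theorem 2).
- Second, we handle convex latency charges of bounded degree, with no slack (Theorem 3). For squared latency this answers the question raised in [3, Section 3.3].
- Third, we show that slack below 2 admits no ratio depending only on $r$ (Theorem 4).

Table 1 lists the bounds obtained with the server algorithm of the preprint [4]. Using the published algorithm of [5] instead gives bounds polylogarithmic in $r$ and the number of DCs, times $r$ in the deterministic case.

TABLE 1: Results in arbitrary metrics, using [4]. Here $\tilde O$ hides powers of $\log\log r$.

| Requirement | Slack | Randomized ratio | Deterministic ratio |
|---|---|---|---|
| One common latency bound | $O(1)$ | $\tilde O(\log^8 r)$ | $\tilde O(r\log^6 r)$ |
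| One bound per request | $\tilde O(\log^3 r)$ | $\tilde O(\log^5 r)$ | $\tilde O(r\log^3 r)$ |
| Squared latency charge | none | $\tilde O(\log^8 r)$ | $\tilde O(r\log^{14} r)$ |

## 2 Related Work

We relate our results to four lines of work.

**Cost-driven replication.** The model of [1] combines storage, access and migration prices with latency constraints. Zuo et al. [6] analyze the trade-off between storage and transfer costs. We hold storage cost fixed and study the latency constraint itself.

**The server problem.** The deterministic ratio is at least $r$ [2]. The work function algorithm achieves $2r-1$ [7], and a recent preprint proves $r$ [8]. The randomized ratio is $O(\log^2 r\log n)$ on $n$ points [5] and $\Omega(\log^2 r)$ in some metrics [9]. The preprint [4] gives $O(\log^2 r)$ in every metric. We use these algorithms as black boxes.

**Serving requests from a distance.** Charges linear in distance reduce to the server problem by sampling [10], [3]. For the $p$-th power of distance, Bubeck, Rabani and Sellke [3] obtain $O(r)^p$. Their reduction depends on the algorithm's random state, and they ask for a polylogarithmic ratio against oblivious adversaries, in particular for $p=2$. We borrow their idea of absorbing a small error into the online cost.

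Coester, Huang and Mitzenmacher [11] treat norms of distances, obtaining $O(r)$ against adaptive online adversaries and $O(\log^2 r)$ for the median objective. Norms include neither squared distances nor hard thresholds. Theorem 3 uses their Poisson sampling technique.

**Unit migration costs.** Similarity caching [12] studies ball requests with a unit cost per miss. Buchbinder, Levin and Yang [13] obtain polylogarithmic competitive recourse for clustering with extra centers. Our zones resemble their separated balls and the consolidation step of Charikar et al. [14]. Our charging across distance scales uses the telescoping logarithms of Fakcharoenphol, Rao and Talwar [15].

## 3 System Model and Problem Definition

### 3.1 Challenges and Objectives

A natural method passes a request to a server algorithm whenever no replica is near it. This meets two obstacles. A randomized algorithm cannot do so based on its own state, because its guarantee covers only inputs independent of its coins. It could use its *distribution* instead, but then the SLO holds only with high probability. Passing on every request that has a small failure probability may raise the optimal cost without bound.

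We remove the failure probability in two ways. Where the distribution is isolated, we repeat an earlier request, which turns out to be almost free. Where it has surplus mass, we build a certain replica from that surplus.

### 3.2 Preliminaries

**Definition 1.** (Placement): The DCs form a metric space $(D,d)$, possibly infinite, and $B(x,s)$ denotes a closed ball. A placement gives the locations of $r\ge2$ replicas. The initial placement $X_0$ has $r$ distinct points. Moving a replica costs the distance moved.

This model omits the provider-specific prices and the write propagation of [1].

**Definition 2.** (Request and Slack): A request is a pair $(q_t,L_t)$ with $q_t\in D$ and $L_t\ge0$. An algorithm has slack $c$ if in every run it answers with a placement $X_t$ satisfying $d(q_t,X_t)\le cL_t$.

**Definition 3.** (Reference Algorithm): For a sequence $\nu$ of points, $S(\nu)$ is the least cost of bringing a replica to each in turn, starting from $X_0$. Fix a randomized online server algorithm $\mathcal A$ and constants $\alpha\ge1$, $b\ge0$ such that
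$$E[\mathcal A(\nu)]\le\alpha S(\nu)+b\quad\text{for every fixed }\nu.\tag{1}$$

As usual, server algorithms are assumed *lazy*: they move only when the requested point is uncovered, and then move one replica directly to it. Their replicas therefore stay in distinct DCs. We write
$$h=1+\ln r,\qquad \Gamma=\lceil\log_2(64h)\rceil\ln(1+r),\qquad \Lambda=\alpha\Gamma .$$
Thus $\Gamma=\tilde O(\log r)$. All constants hidden by $O(\cdot)$ are absolute.

### 3.3 Optimization Problem

Let $\mathrm{OPT}$ be the least offline cost with slack 1. An online algorithm is $\beta$-competitive if, on every fixed input, its expected cost is at most $\beta\cdot\mathrm{OPT}$ plus a term independent of the requests. We want both the slack and $\beta$ to be small.

## 4 Reduction to the Server Problem

Algorithm 1 simulates $\mathcal A$ on a sequence $\nu$ of *forwarded* points. Let $\mu(U)$, the *mass* of $U$, be the expected number of replicas that $\mathcal A$ currently has in $U$. Decisions use only the distribution of $\mathcal A$, and all choices follow a fixed rule. Hence $\nu$ is determined by the input, and (1) applies to it.

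We round positive bounds up to powers of two. This at most doubles the slack and does not increase $\mathrm{OPT}$. There are two settings.

**(a) Arbitrary bounds.** Let $\lambda$ be the least power of two with $\lambda\ge13000\Lambda$, and let Pick$(q)=q$.

**(b) One common bound $L>0$.** Let $\lambda=8$ and $\tau=\lceil2500\Lambda\rceil$. We maintain a set of points called *pivots*. Pick$(q)$ returns a pivot within $3L$ of $q$, first creating one at $q$ if there is none. A pivot is retired after being returned $\tau$ times.

**Algorithm 1:** From Latency Requests to Point Requests

First forward the points of $X_0$, at no cost. On request $(q,L)$, put $R=\lambda L$ and apply the first applicable case.

1. If $\mu(B(q,64R))\ge3/2$, output Zone$(q,64R)$ and forward nothing.
2. If $\mu(B(q,R))<3/4$, forward and output Pick$(q)$.
3. Let $u$ be the most recently forwarded point of $B(q,20R)$. If $d(q,u)\le3R$, forward and output $u$.
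4. Otherwise, forward and output Pick$(q)$.

The point $u$ exists because $\mathcal A$ is lazy. We call Cases 2 and 4 *paid* and Case 3 a *repeat*. A paid request forwards a point within $R/2$ of $q$. If $L=0$, only Cases 2 and 3 occur.

A *zone* has a center $y$, a scale $s$, a *region* $B(y,10s)$, and a point called its *label*. Its *wear* is the expected total length of the moves of $\mathcal A$ that start or end in its region, counted since it was opened.

**Algorithm 2:** Zone$(q,\rho)$

1. If an open zone has its label within $750\rho$ of $q$, return that label.
2. Set $(y,s)\leftarrow(q,\rho)$. While some $z\in B(y,20s)$ has $\mu(B(z,s/2))\ge5/4$, set $(y,s)\leftarrow(z,s/2)$.
3. Close every zone whose region meets $B(y,10s)$. Call these zones *displaced*.
4. Open the zone $(y,s)$. Its label is a point of $X_0\cap B(y,3s/2)$ if one exists, and $y$ otherwise. Return the label.

*Update after each forwarded point $v$:* Close every zone with wear at least $s/20$, and call it *worn out*. Each remaining zone takes $v$ as its label if $d(v,y)\le3s$ or if $v$ is within $s/100$ of its current label.

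Step 2 terminates because $\mu$ has finite support and no point has mass above 1. Open regions are always disjoint.

Let $M=E[\mathcal A(\nu)]$, and let $\mathbf p=(p_t)$ be the output of Algorithm 1. The analysis has three steps.

**Lemma 1.** *The paid requests satisfy $\sum_{\rm paid}R_t\le808\,\Gamma M$.*

*Proof.* See Appendix A. □

**Lemma 2.** *In setting (a), $S(\nu)\le2\,\mathrm{OPT}+4\sum_{\rm paid}L_t$. In setting (b), with $N$ paid requests, $S(\nu)\le38\tau\,\mathrm{OPT}+12LN/\tau+12rL$.*

*Proof.* See Appendix B. □

**Lemma 3.** *$S(\mathbf p)=O(\Gamma M)$.*

*Proof.* See Appendix C. □

**Theorem 1.** *Assume (1). Algorithm 1 is deterministic and online, with the following guarantees.*

*(a) For arbitrary bounds, $d(p_t,q_t)=O(\Lambda L_t)$ and $S(\mathbf p)=O(\Lambda\,\mathrm{OPT}+\Gamma b)$.*

*(b) For one common bound $L>0$, $d(p_t,q_t)=O(L)$ and $S(\mathbf p)=O(\Lambda^2\,\mathrm{OPT}+\Lambda rL+\Gamma b)$.*

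*Proof.* A new zone has $s\le\rho$ and $d(y,q)\le40\rho$. Hence every output lies within $750\cdot64R$ of its request.

Substitute Lemmas 1 and 2 into (1). The coefficient of $M$ on the right is $3232\Lambda/\lambda$ in (a) and $1212\Lambda/\tau$ in (b). Both are at most $1/2$. Thus $M=O(\alpha\,\mathrm{OPT}+b)$ in (a), and $M=O(\alpha\tau\,\mathrm{OPT}+\alpha rL+b)$ in (b). Now apply Lemma 3. □

## 5 Online Algorithms

### 5.1 Hard Latency Bounds

**Theorem 2.** *Assume (1).*

*(a) For arbitrary bounds, slack $O(\Lambda)$ is achievable with randomized ratio $O(\alpha\Lambda)$, and with deterministic ratio $O(r\Lambda)$.*

*(b) For one common bound, slack $O(1)$ is achievable with randomized ratio $O(\alpha\Lambda^2)$, and with deterministic ratio $O(r\Lambda^2)$.*

*Proof.* Serve $\mathbf p$ with a second copy of $\mathcal A$, or with the work function algorithm [7]. In every run, a replica is at $p_t$ after request $t$. Apply Theorem 1. □

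### 5.2 Latency Charges

Now let request $t$ consist of a point $q_t$ and a convex function $\varphi_t:[0,\infty)\to[0,\infty)$ with $\varphi_t(0)=0$. Both the algorithm and the optimum pay their migration cost plus $\varphi_t(d(q_t,X_t))$, evaluated after moving. The charges have *degree* $p\ge1$ if $\varphi_t(ax)\le a^p\varphi_t(x)$ for all $a\ge1$ and $x\ge0$. Online $k$-means [3] is the case $\varphi_t(x)=w_tx^2$ with $k=r$.

**Theorem 3.** *Assume (1). For charges of degree $p$, there is a randomized algorithm with ratio $\alpha\cdot O(\Lambda)^p$ and a deterministic algorithm with ratio $r\alpha\cdot O(\Lambda)^{2p}$.*

*Proof.* See Appendix D. □

Taking $\alpha=O(\log^2 r)$ in Theorems 2 and 3 gives Table 1.

## 6 Performance Limits

In a finite metric, a sufficiently small common bound forces exact visits under any fixed slack. The worst-case lower bounds $r$ [2] and $\Omega(\log^2r)$ [9] therefore apply. With [4], the ratios of Theorem 2 are optimal up to polylogarithmic factors. Some slack is also necessary.

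**Theorem 4.** *For every $r$, every $c<2$ and every $\beta$, there is a finite metric in which no randomized algorithm with slack $c$ is $\beta$-competitive, even when all bounds equal 1.*

*Proof.* Take the nodes of a complete $2r$-ary tree of depth $H$. Put each leaf at distance 1 from its proper ancestors, and all other pairs at distance 2. In each phase, choose a uniformly random leaf and request its ancestors at depths $1,\dots,H-1$ in order. The optimum pays at most 2 to occupy that leaf.

With slack below 2, a requested node can be served only from its own subtree. Before each request, the replicas occupy at most $r$ of the $2r$ candidate subtrees. The expected online cost per phase is thus at least $(H-1)/2$. Repeating phases gives a ratio of at least $(H-1)/4$. □

## 7 Conclusions and Future Work

After a bounded relaxation, a latency SLO costs only a polylogarithmic factor more than the server problem, with no additional replicas. The same holds without relaxation for convex latency charges of fixed degree.

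Our constants are large, and the reduction needs the exact distribution of $\mathcal A$. An efficient implementation remains open. So do constant slack for per-request bounds and the inclusion of provider-specific prices.

## References

[1] Y. Mansouri, A. N. Toosi, and R. Buyya, "Cost optimization for dynamic replication and migration of data in cloud data centers," *IEEE Trans. Cloud Comput.*, 2019.

[2] M. Manasse, L. McGeoch, and D. Sleator, "Competitive algorithms for server problems," *J. Algorithms*, 1990.

[3] S. Bubeck, Y. Rabani, and M. Sellke, "Online multiserver convex chasing and optimization," *SODA*, 2021; arXiv:2004.07346.

[4] OpenAI, "Squared-logarithmic randomized k-server on arbitrary metrics," preprint, github.com/openai/math, 2026.

[5] S. Bubeck, M. B. Cohen, Y. T. Lee, J. R. Lee, and A. Mądry, "k-server via multiscale entropic regularization," *STOC*, 2018.

[6] T. Zuo, X. Tang, B. S. Lee, and J. Cai, "On competitiveness of dynamic replication for distributed data access," arXiv:2510.24098, 2025.

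[7] E. Koutsoupias and C. Papadimitriou, "On the k-server conjecture," *J. ACM*, 1995.

[8] C. Coester, E. Koutsoupias, and M. Zbysiński, "The k-server conjecture is true," arXiv:2609.15979, 2026.

[9] S. Bubeck, C. Coester, and Y. Rabani, "The randomized k-server conjecture is false!" *STOC*, 2023.

[10] Y. Bartal, M. Charikar, and P. Indyk, "On page migration and other relaxed task systems," *Theor. Comput. Sci.*, 2001.

[11] C. Coester, Y. Huang, and M. Mitzenmacher, "Competitive online clustering with movement cost," arXiv:2610.22824, 2026.

[12] F. Chierichetti, R. Kumar, and S. Vassilvitskii, "Similarity caching," *PODS*, 2009.

[13] N. Buchbinder, R. Levin, and Y. Yang, "Competitively consistent clustering," *ICML*, 2025.

[14] M. Charikar, S. Guha, É. Tardos, and D. Shmoys, "A constant-factor approximation algorithm for the k-median problem," *STOC*, 1999.

[15] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *STOC*, 2003.

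## APPENDIX A
## PROOF OF LEMMA 1

Represent the coins of $\mathcal A$ by a uniform point of $[0,1]$. A *particle* is a pair consisting of an outcome and a replica index. The particles have total mass $r$, and any set of them can be split in any proportion.

Time $j$ means the moment after $j$ points have been forwarded, and $\mu_j$ is the mass distribution at that time. A forwarded point has mass exactly 1 just after it is forwarded. Particles move only to that point, so the mass of a set increases only when one of its points is forwarded. All totals over moves are integrated over particles.

Let $s$ be a power of two and $I$ an interval of times. Call $(z,s,I)$ an *episode* if:

- **(E1)** At every time in $I$, mass at least $3/4$ lies at distances in $(2s,60s]$ from $z$.
- **(E2)** For some $m\in\{3/4,5/4\}$, we have $\mu(B(z,s/2))\ge m+1/4$ at one time in $I$ and $\mu(B(z,s))\le m$ at another.

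Its *cylinder* is $B(z,s)\times I$.

**Lemma 4.** *Consider a family of episodes in which cylinders of equal scale are disjoint. The sum of their scales is at most $800\,\Gamma M$.*

*Proof.* Define
$$w_s(x,j)=\ln\frac{1+\mu_j(B(x,64s))}{1+\mu_j(B(x,s/h))}.$$
Summing over powers of two telescopes to $\sum_s w_s(x,j)\le\Gamma$. A move from $x$ to $x'$ in step $j$ has two *ends*, $(x,j-1)$ and $(x',j)$. The *value* of an end at scale $s$ is $d(x,x')$ times $w_s$ at that end. All values together are at most $2\Gamma M$. It suffices to show that the ends in each cylinder have value at least $s/400$ at its scale.

For $\rho\ge s/2$, let $n(\rho)$ be the mass of particles that lie in $B(z,\rho)$ at some time in $I$. By (E2), $1\le m+1/4\le n(\rho)\le r$.

Fix $\rho\in[s/2,s]$. Particles of mass at least $n(\rho)-m\ge n(\rho)/6$ are also outside $B(z,\rho)$ at some time in $I$. Each makes a move across radius $\rho$. At the inner end $(x,j)$ of that move, $B(x,s/h)$ has mass at most $n(\rho+s/h)$. The mass in (E1) lies outside this ball and inside $B(x,64s)$. Hence
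$$w_s(x,j)\ge\ln\Big(1+\frac{3/4}{1+n(\rho+s/h)}\Big)\ge\frac1{4\,n(\rho+s/h)}.$$
A move crosses a range of radii no longer than the move itself. The value in the cylinder is therefore at least
$$\frac1{24}\int_{s/2}^{s}\frac{n(\rho)}{n(\rho+s/h)}\,d\rho .$$
Since $0\le\ln n\le\ln r$, the mean of $\ln n(\rho+s/h)-\ln n(\rho)$ over $[s/2,s]$ is at most $2\ln r/h\le2$. Jensen's inequality bounds the value below by $se^{-2}/48\ge s/400$. □

**Lemma 1:**

*Proof.* In Case 2, with probability more than $1/4$ no replica lies in $B(q,R)$. The forwarded point lies in $B(q,R/2)$, so $\mathcal A$ pays at least $R/8$ in expectation. These requests contribute at most $8M$.

In Case 4, let $I$ run from the last forwarding of $u$ to the time the request arrives. We claim that $(u,R,I)$ is an episode. After the start of $I$, no point of $B(q,20R)$ is forwarded during $I$. Thus $B(q,R)$ has mass at least $3/4$ throughout $I$. Since $3R<d(q,u)\le20R$, this gives (E1).

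At the start of $I$, the point $u$ has mass 1. At the end, $B(u,R)$ and $B(q,R)$ are disjoint subsets of $B(q,64R)$, which has mass below $3/2$. This gives (E2) with $m=3/4$.

Suppose two such cylinders of scale $R$ meet, for an earlier request at $q_1$ and a later one at $q_2$. Then $d(q_1,q_2)\le42R$. The first request arrives during the second interval, and its point is forwarded after that interval starts. That point must lie outside $B(q_2,20R)$, so $d(q_1,q_2)>19R$. When the first request arrives, $B(q_1,R)$ and $B(q_2,R)$ are therefore disjoint subsets of $B(q_1,64R)$, each of mass at least $3/4$. Case 1 would have applied, a contradiction.

By Lemma 4, Case 4 contributes at most $800\,\Gamma M$. □

## APPENDIX B
## PROOF OF LEMMA 2

*Proof.* Fix an offline schedule with slack 1 and cost $F$. Give each of its replicas a *shadow*, initially at the same point. We serve $\nu$ with the shadows, at total cost $W$.

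Let $\Phi$ be the sum of the distances between replicas and their shadows. Offline moves increase $\Phi$ by at most $F$ in total. Moving a shadow to a point at distance $\delta$ from its replica has amortized cost (cost plus change in $\Phi$) at most $2\delta$.

**Setting (a).** When $v$ is forwarded, do nothing if a shadow is there. Otherwise, move to $v$ the shadow of an offline replica that serves the current request. The amortized cost is at most $2L_t$ for a paid request and $8R$ for a repeat.

Suppose a repeat of $u$ needs a move. A shadow was at $u$ when $u$ was last forwarded, and it has since left for a later forwarded point. That point lies outside $B(q,20R)$, so the departure had length more than $17R$. Charge the repeat to that departure. Only the next forwarding of $u$ can charge it. Repeats therefore have total amortized cost at most $8W/17$, and
$$W\le F+2\sum_{\rm paid}L_t+\tfrac8{17}W .$$
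This proves (a).

**Setting (b).** The *owner* of a pivot is an offline replica that served the request creating it. An unretired pivot is *sound* until its owner first gets more than $2L$ away, and *broken* afterwards.

A replica owns at most one sound pivot, because any request it serves is within $3L$ of that pivot and creates no new one. Breaking a pivot requires its owner to move at least $L$, during periods that are disjoint for each owner. So the number of pivots that break is $n_b\le F/L$. The number created is $n_c\le N/\tau+n_b+r$.

Add $4L$ to the potential for each sound pivot whose owner's shadow is elsewhere. Serve $\nu$ as in (a), except that a paid request using an existing sound pivot moves the owner's shadow, if a move is needed. The amortized costs are at most:

- $0$ for a paid use of an existing sound pivot;
- $6L$ for a creation;
- $12L$ for a paid use of a broken pivot;
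- $2(3R+L)+4L\le8R$ for a repeat.

Shadows still move only to forwarded points, so repeats are charged as before. Thus $W\le2(F+6Ln_c+12L\tau n_b)$, which proves (b). □

## APPENDIX C
## PROOF OF LEMMA 3

*Proof.* We use the following observation for a zone $(y,s)$. Suppose a particle is at $x\in B(y,9s)$ at one time, and at distance at least $\delta$ from $x$ at another, where $\delta\le s$. Between these times, its moves with an end in the region have total length at least $\delta$. To see this, follow the particle from $x$, forward or backward in time, until it first reaches distance $\delta$.

**Step 1: Invariants.** Every open zone satisfies:

- **(Z1)** At its opening, each $B(z,s/2)$ with $d(z,y)\le20s$ had mass below $5/4$.
- **(Z2)** $\mu(B(y,2s))\ge1$.
- **(Z3)** Its label is within $4s$ of $y$.

(Z1) is the stopping condition in Algorithm 2. For (Z2), the ball $B(y,s)$ had mass at least $5/4$ at opening. By the wear limit, less than $1/20$ of this mass has left $B(y,2s)$.

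Suppose (Z3) fails, and let $v_0$ be the last label within $3s$ of $y$. All later labels are forwarded points, each within $s/100$ of its predecessor. Two of them, $u_1$ and $u_2$, have distances from $v_0$ in $[0.1s,0.11s]$ and $[0.3s,0.31s]$ respectively.

Let $A_i$ be the unit mass at $u_i$ when it became the label. Let $P$ be the set of particles in $B(v_0,s/2)$ at opening. By (Z1), either $A_1\cap A_2$ or $(A_1\cup A_2)\setminus P$ has mass at least $3/8$. Each particle in either set contributes length at least $0.19s$ to the wear. The wear then exceeds $s/20$, a contradiction.

**Step 2: The scales of closed zones sum to $O(\Gamma M)$.** Each move wears at most two zones. The scales of worn-out zones therefore sum to at most $40M$.

Let $(y,s)$ be displaced during Zone$(q,\rho)$. The new zone has scale at most $\rho$ and center within $40\rho$ of $q$, so $d(q,y)\le10s+50\rho$. The old label was more than $750\rho$ from $q$. By (Z3), this gives $s>50\rho$, and hence $d(q,y)\le11s$.

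It follows that $B(q,s/4)$ now has mass at least $3/2$, while $B(q,s/2)$ had mass below $5/4$ at opening. If $d(q,y)\le3s$, the wear would be at least $s/16$, which is impossible. So $3s<d(q,y)\le11s$. By (Z2), $(q,s/2,I)$ is an episode with $m=5/4$, where $I$ is the zone's lifetime.

Suppose the cylinders of two displaced zones of scale $s$ meet. Their centers are then within $23s$ of each other. Consider the call Zone$(q',\rho')$ that opened the later zone, where $\rho'\ge s$.

- If the earlier zone was still open, its label was within $40\rho'+27s\le750\rho'$ of $q'$. No zone would have been opened.
- Otherwise, since the lifetimes meet, the earlier zone was displaced with no forwarding in between. The displacing request has mass at least $3/2$ within $s/4$, and it lies within $12s$ of the new center. This contradicts (Z1).

By Lemma 4, the scales of displaced zones sum to at most $1600\,\Gamma M$.

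**Step 3: A fractional schedule for $\mathbf p$.** Give each open zone a *crew*: particles of total mass 1, each located at the label or in $B(y,2s)$. Crews are disjoint because regions are. The *virtual position* of a crew member is its zone's label. Every other particle's virtual position is its true position. Closing a zone releases its crew.

When $v$ is forwarded, a zone that takes $v$ as its label releases its crew and recruits the unit mass at $v$. By (Z3), at most one zone does so.

Every other open zone releases those crew members that are now at $v$, and replaces them from $B(y,2s)$ using (Z2). For such a zone, $v$ is more than $3s$ from $y$ and more than $s/100$ from the label. So each released particle has just moved at least $s/100$, while each replacement is within $6s$ of the label.

Every output point now has virtual mass at least 1 when it is output. Let $Q$ be the total distance from particles to labels at the moments of recruitment. A particle does not move while it remains in a crew. The virtual schedule therefore costs at most $M+2Q$.

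Replacements contribute at most $600M$ to $Q$. A zone's first crew contributes at most $4s$. By Step 2, this totals $O(\Gamma M)$ over the zones that close.

For a zone still open at the end, let $J$ be the total length of all moves in the whole run with an end in its region. These values sum to at most $2M$. We can choose its first crew to contribute at most $8J$:

- If $B(y,3s/2)$ contains no initial point, then $J\ge(5/4)(s/2)$, and any crew will do.
- Otherwise, its first label is an initial point $x$. Recruit the particles that started at $x$ and are within $s/2$ of it. Each other particle from $x$ contributes at least $s/2$ to $J$, and we replace it by one within $4s$ of $x$.

Hence the virtual schedule costs $O(\Gamma M)$.

**Step 4: Integrality.** The virtual schedule is a flow in a finite time-expanded network. It has unit supplies at $X_0$ and a lower bound of 1 on each node $(p_t,t)$. By integrality of minimum-cost flow, some integral flow costs no more. That flow is an $r$-server schedule for $\mathbf p$. □

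## APPENDIX D
## PROOF OF THEOREM 3

*Proof.* **Randomized algorithm.** Let $\mathcal B$ be the randomized algorithm of Theorem 2(a), with slack $c=O(\Lambda)$, $c\ge1$. For a request $(q,\varphi)$, convexity gives
$$\varphi(x)=\int(x-\ell)_+\,\pi(d\ell),$$
where $\pi([0,\ell])$ is the right derivative of $\varphi$ at $\ell$.

Choose $\Delta$ with $\pi([0,\Delta])\ge1$ and give $(q,2\Delta)$ to $\mathcal B$. If no such $\Delta$ exists, skip this request and put $\Delta=\infty$. Then, for one unit of auxiliary time, generate Poisson arrivals $\ell$ with the finite intensity $\pi|_{[0,\Delta]}$, and give each $(q,2\ell)$ to $\mathcal B$. Among the placements that $\mathcal B$ holds during this unit of time, adopt the one nearest to $q$. Call this algorithm $\mathcal C$. Its migration cost is at most that of $\mathcal B$.

During this unit of time, the distance $\delta$ from $q$ to the placement of $\mathcal B$ is at most $2c\Delta$. An arrival $\ell$ forces movement at least $(\delta-2c\ell)_+$. The expected movement rate is therefore at least
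$$\int(\delta-2c\ell)_+\,\pi(d\ell)=2c\,\varphi\Big(\frac{\delta}{2c}\Big)\ge(2c)^{1-p}\varphi(\delta).$$
Hence $E[\mathcal C]\le(1+(2c)^{p-1})\,E[\mathcal B]$.

Now take an offline schedule whose distance from $q$ is $x$. It serves $(q,2\ell)$ at no cost if $x\le2\ell$. Otherwise it makes a round trip to $q$, costing $2x\le4(x-\ell)$. The first request and the Poisson requests each add at most $4\varphi(x)$ in expectation. The generated input thus has expected optimum at most $8\,\mathrm{OPT}$, and it is independent of the coins of $\mathcal B$. Theorem 2(a) gives the ratio $\alpha\cdot O(\Lambda)^p$.

**Deterministic algorithm.** Let $\delta_t$ be the random service distance of $\mathcal C$. Let $L_t$ be the least number with $\Pr[\delta_t>L_t]\le1/(2r+1)$. Then $\varphi_t(L_t)\le(2r+1)E[\varphi_t(\delta_t)]$. Run the deterministic algorithm of Theorem 2(a) on the requests $(q_t,L_t)$. Its latency charges total at most $c^p(2r+1)E[\mathcal C]$.

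To bound its migration cost, scale the particles of $\mathcal C$ by $1+1/(2r)$; a fractional extra server is also used in [5]. This gives a fractional schedule of total mass $r+1/2$ and cost $F\le2E[\mathcal C]$, with mass at least 1 in every requested ball.

Apply the proof of Lemma 2(a) with one shadow per particle. If a forwarded point lacks shadow mass $x$, move there mass $x$ of shadows that are elsewhere and whose particles lie in the requested ball. At a repeat, mass at least $x$ has left that point since its last forwarding, by moves longer than $17R$. The shadows therefore cost at most $2F+4\sum_{\rm paid}L_t$.

This flow is a convex combination of integral flows with supply 1 or 2 at each initial point and total supply $r$ or $r+1$. Those of supply $r$ have weight $1/2$. Hence $S(\nu)\le4F+8\sum_{\rm paid}L_t$.

Since $8\cdot808\Lambda/\lambda\le1/2$, Lemma 1 and (1) give $M=O(\alpha F+b)$. By Lemma 3 and [7], the migration cost is $O(r\Lambda)E[\mathcal C]$ plus a constant. Adding the latency charges gives the ratio $r\alpha\cdot O(\Lambda)^{2p}$. □
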